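# Can Margins Hurt? Margin-constrained Estimation on Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Church and Hastie convert sketches of sparse data into a random sample of $t$ columns, and fit a contingency table to the known margins by maximum likelihood. For a fixed table and $t\to\infty$, the margins never increase the variance. We show that, in the same multinomial model and in the worst case over tables, they can greatly increase the error at finite $t$.

For $m$ Boolean rows with at most three non-zeros per column, the mean square error of one cell can be $\Omega(m)$ times that of the estimator that ignores the margins, at every $t$ between $m^2$ and $2^{cm}$. For two rows with $I$ bins, the harm lasts until $t$ is of order $I^4$, which is sharp up to logarithms. Both lower bounds extend to a class of minimum divergence estimators, including iterative proportional scaling with vanishing pseudo-counts.

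We give a polynomial-time estimator that matches the margins exactly. On the same Boolean data, for bounded statistics, it attains the margin-free worst-case rate once $t\ge m^2\log t$. This is optimal up to the logarithm. For unbounded real-valued rows with known norms, every estimator that matches the norms can lose a factor $\Omega(m/\log m)$, at every $t\ge m^2$.

**Keywords:** Random Sampling, Sketches, Contingency Tables, Known Margins

## 1. Introduction

Samples are routinely adjusted to agree with known totals. This is done in surveys (Deming and Stephan, 1940; Deville and Särndal, 1992), in machine learning (Liu et al., 2024), and in the sketch-based sampling algorithm of Li, Church and Hastie (2006), which we call LCH.

LCH start from a sparse data matrix with $D$ columns. They permute the columns at random and store the first few non-zeros of each row. Given a query on $m$ rows, they keep the $D_s$ leading columns on which all $m$ rows are known. They then estimate the joint table of these rows by a maximum likelihood estimator (MLE) constrained to the known margins.

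This last step is attractive for three reasons.

- *It is nearly free.* The margins are collected while the sketches are built.
- *It gives one coherent table.* All statistics read from the table agree with one another and with the margins.
- *It lowers the asymptotic variance.* This holds for every linear statistic at once.

### 1.1 Margins at Finite Sample Sizes

LCH expect the benefit of the margins to fade as $m$ or the number of bins grows. We ask whether it can turn into a loss. If so, how large is the loss, how long does it last, and can a different coherent table avoid it?

### 1.2 Our Results, A Brief Introduction

Write $t$ for the sample size. The margin-free estimator of any $[0,1]$-valued statistic has mean square error (MSE) at most $1/(4t)$. Call a method *safe* if its worst-case MSE is $O(1/t)$. Table 1 summarizes our results.

| Data | The MLE | The best table that matches the margins |
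|---|---|---|
| $m$ Boolean rows, at most 3 non-zeros per column | MSE $\Omega(m/t)$ for $m^2\le t\le2^{cm}$; safe for $t\ge 2^{Cm}$ | safe for $t\ge m^2\log t$; not safe for $m\le t\ll m^2$ |
| 2 rows, $I$ non-zero bins each | MSE $\Omega(\min\{I/t,\ I^4/t^2\})$ for $t\ge2I^2$; safe for $t\ge I^4\log^2t$ | safe for $t\ge I^2\log t$ |
| $m$ real rows, known norms | covered by the next column | MSE $\Omega(m/(t\log m))$ for all $t\ge m^2$ |

*Table 1: Worst-case behavior in the multinomial model. The hard tables depend on $t$.*

The loss comes from rare cells. The MLE treats them with a small bias, and the margin constraints amplify this bias and pass it to frequent cells. Our estimator keeps the adjustment of the frequent cells almost unbiased, and leaves only a small residual to be repaired directly.

### 1.3 Paper Organization

Section 2 fixes the model and bounds the error of the MLE from above. Sections 3, 4 and 5 treat Boolean, binned and general data. Section 6 compares with earlier work. The proofs are in the appendices.

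## 2. Theoretical Framework

### 2.1 The Sampling Model

Fix $m$ rows. Row $i$ takes values in $\{0,1,\dots,I_i\}$, each with positive frequency. A *cell* $\omega$ is a possible column of these rows, and $P(\omega)$ is the fraction of columns equal to $\omega$. We write $Pg=\sum_\omega P(\omega)g(\omega)$.

Let $d=\sum_iI_i$, and let $a(\omega)\in\{0,1\}^d$ indicate the non-zero bins of $\omega$. The margins are $\mu=Pa$, and $\mathcal M$ is the set of probability distributions $Q$ on cells with $Qa=\mu$. Let $q\le m$ bound the number of non-zeros in any cell with $P(\omega)>0$.

As in LCH, the sample $\omega_1,\dots,\omega_t$ is drawn from $P$ with replacement. Its cell counts are $s_\omega$, and $P_t=s/t$ is the margin-free estimator. All theorems refer to this model.

Sketches do supply such a sample. Suppose row $i$ has $f_i$ non-zeros and a sketch of size $k_i$, and fix $t\le\frac D2\min_ik_i/f_i$. By the Chernoff bound, the sketches determine the first $t$ permuted columns except with probability $\sum_ie^{-k_i/6}$. A sample with replacement can then be simulated from these columns.

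### 2.2 Estimation Methods

Put $x=tQ$. A *projection* is any rule that minimizes, over $Q\in\mathcal M$,

$$
\Phi(x)=\sum_{s_\omega>0}s_\omega\,\varphi\!\left(\frac{x_\omega}{s_\omega}\right)+\sum_{s_\omega=0}x_\omega. \tag{1}
$$

Here $\varphi\ge0$ is a fixed lower semicontinuous convex function, finite on $(0,\infty)$, with slopes at most $1$. We also require $\varphi(z)\le C_\varphi(z-1)^2$ for $|z-1|\le\frac12$.

- The choice $\varphi(z)=z-1-\log z$ gives the MLE. We drop the side condition of LCH that a population count be at least its sample count, which disappears as $D\to\infty$.
- The choices $(\sqrt z-1)^2$ and $(z-1)^2/z$ give minimum Hellinger distance and minimum Pearson chi-square.
- The choice $\varphi\equiv0$ covers every rule that puts the least possible mass on empty cells.

**Historical note** Iterative proportional scaling goes back to Deming and Stephan (1940). It cannot reach $\mathcal M$ if every table in $\mathcal M$ uses an empty cell. A standard remedy is to add a pseudo-count $\eta$ to each cell. The fitted table then minimizes $\sum x_\omega\log(x_\omega/(s_\omega+\eta))$, which equals $\log(1/\eta)$ times the mass on empty cells plus a bounded term. Its limit points as $\eta\to0$ are therefore projections with $\varphi\equiv0$.

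### 2.3 Evaluations

A *statistic* is a function $g$ from cells to $[0,1]$. An estimated table $\hat P$ does not depend on $g$. Define

$$
\mathrm{err}(\hat P,g)=\left(\mathrm E(\hat Pg-Pg)^2\right)^{1/2},\qquad \sigma^2(g)=\min_\beta\mathrm{Var}_P(g-\beta^Ta).
$$

The margin-free estimator has $\mathrm{err}^2=\mathrm{Var}_P(g)/t$. The asymptotic variance of the MLE, computed by LCH from the Fisher information, is $\sigma^2(g)/t$.

Throughout, $c$ and $C$ are positive constants. They may depend on $\varphi$ in statements about general projections, and are absolute otherwise.

Our first result limits what can go wrong. It needs no lower bound on any cell or margin.

**Theorem 1.** *For all $t\ge2$, all $P$ and all statistics $g$, any MLE satisfies*

$$
\mathrm{err}(\hat P,g)\le\min\left\{C\sqrt{\frac{d\log t}{t}},\ \ \frac{\sigma(g)}{\sqrt t}+\frac{CBd\log t}{t}\right\}.
$$

*Here $B=2d+5$ if $m=2$, and $B=1+(d+1)(q+2)^{(d+1)/2}$ in general.*

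The proof is in Appendix A.

## 3. Multi-way Associations in Boolean Data

In Boolean data $d=m$. For bounded $q$, the remainder in Theorem 1 is exponential in $m$. This is not an artifact of the proof.

### 3.1 The Margin-constrained MLE Can Lose a Factor $m$

**Theorem 2.** *For every projection there is $c>0$ with the following property. If $m\ge1/c$ and $m^2\le t\le2^{cm}$, there are a Boolean table $P$ with $q=3$ and a cell, with indicator $g$, such that $\sigma(g)=0$ and*

$$
\Pr\left(|\hat Pg-Pg|\ge c\sqrt{m/t}\right)\ge\tfrac12.
$$

So the asymptotic formula predicts zero variance, while the actual MSE is $\Omega(m)$ times that of ignoring the margins. By Theorem 1, the MLE cannot lose more than a factor $O(m\log t)$.

Complementing rows turns the bad cell into the all-ones cell. The bound therefore also holds for the $m$-way association itself, although the data are then no longer sparse.

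In the example (Appendix B), many rows are rare and missing from the sample. A projection explains all of them with one invented column type. This creates a discrepancy of order $m$ in two other margins. A chain of constraints then doubles the discrepancy at each step.

### 3.2 A Safe Margin-constrained Estimator

The following estimator applies to Boolean and binned data alike. Let $t=3n$, discarding at most two columns if necessary. Fix $0<\delta\le1$, and put

$$
\lambda=600\,q\,\delta^{-2}\log t,\qquad h=a-\mu,\qquad h_j=h(\omega_j).
$$

If no bound on $q$ is known, take $q=m$.

1. Split the sample into three blocks of size $n$, indexed by $b$ modulo $3$. Compute
$$
S_b=\sum_{j\in b}h_jh_j^T,\qquad R_b=(S_b+\lambda\,\mathrm{Id})^{-1},\qquad z_b=\sum_{j\in b}h_j .
$$
2. Give column $j$ of block $b$ the weight $w_j=1-h_j^TR_bz_{b+1}$. If any weight lies outside $[1-\delta/4,1+\delta/4]$, reset all weights to $1$. Let $Q$ be the weighted sample, normalized to mass one.
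3. For each row separately, randomly recode its value by a maximal coupling of its marginal under $Q$ with its known marginal. Let $\hat P_{S}$ be the resulting distribution.

In Step 2, each block corrects the margin error of the *next* block. Step 3 guarantees $\hat P_S\in\mathcal M$. The output is a mixture of $t$ product distributions and takes $O(td^2+d^3)$ arithmetic operations to compute. Any association can be read from it in $O(tm)$ operations.

**Theorem 3.** *For all $P$ with at most $q$ non-zeros per column, and all statistics $g$,*

$$
\mathrm{err}(\hat P_S,g)\le(1+\delta)\sqrt{\frac{V_\lambda(g)}t}+\frac{Cd\sqrt{q\log t}}{\delta t},
$$

*where*

$$
V_\lambda(g)=\min_\beta\left\{\mathrm{Var}_P(g-\beta^Ta)+\frac{3\lambda|\beta|^2}{t}\right\}\le\mathrm{Var}_P(g).
$$

With $\delta=1$, the estimator is safe once $t\ge d^2q\log t$. With $\delta=1/\log t$ and $P$ fixed, $V_\lambda(g)\to\sigma^2(g)$, so it keeps the full asymptotic gain of the MLE.

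A simple example shows that the remainder cannot be reduced by more than the factor $\sqrt{q\log t}/\delta$.

**Proposition 4.** *Let $d$ be even and $t\ge d$. Consider $d$ Boolean rows, or two rows with $d/2$ non-zero bins each. For every estimator with values in $\mathcal M$, there are $P$ with $q=2$ and a statistic $g$ such that*

$$
\mathrm{err}(\hat P,g)\ge\frac{d-4}{8t},\qquad \mathrm{err}(P_t,g)\le\frac{\sqrt d}{2t}.
$$

Both proofs are in Appendix C. For Boolean data with $q=3$, safe use of the margins thus needs about $m^2$ columns. The MLE becomes permanently safe only at $2^{\Theta(m)}$ columns.

## 4. Histograms in Binned Data

With two rows, the constraints cannot double a discrepancy, but they can copy it along a path of cells. The harm now occurs even when every bin is well populated.

For sparse data, the relevant size is $k=t(1-P(0,0))$, the expected number of sampled columns that are not entirely zero.

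**Theorem 5.** *For every projection there is $c>0$ with the following property. Let $I\ge1/c$, $k\ge I^2$ and $t\ge2k$. There is a table $P$ on $\{0,\dots,I\}^2$ with $t(1-P(0,0))=k$, in which every bin has expected count at least $k/(3I)$, such that the Hamming statistic $g(i,j)=1\{i\ne j\}$ has $\sigma(g)=0$ and*

$$
\Pr\left(|\hat Pg-Pg|\ge\frac{c\min\{\sqrt{Ik},\,I^2\}}{t}\right)\ge\tfrac12.
$$

The proof is in Appendix D. The margin-free error of this statistic is at most $\sqrt k/t$. Using the margins therefore multiplies the MSE by $\Omega(\min\{I,I^4/k\})$.

For example, at $k=I^3$ the sample has about $I$ observations per cell of the table, and the loss is still a factor $\Omega(I)$. For the MLE with $t=2k$, Theorem 1 matches this bound up to logarithms throughout $I^2\le k\le I^4$.

## 5. Marginal Norms in General Data

For real-valued rows, LCH use the known means and norms. Here no estimator can play the role of $\hat P_S$.

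**Theorem 6.** *Let $m\ge2$ and $t\ge m^2$. Suppose each of $m$ real rows is known to have mean $0$ and second moment $1/(2m)$. Consider any estimator that returns a distribution on $\mathbb R^m$ with these second moments. There are a finitely supported $P$ with these moments and at most one non-zero per column, and a statistic $g$, such that*

$$
\mathrm{err}(\hat P,g)\ge c\sqrt{\frac{m}{t\log m}}.
$$

The proof is in Appendix E. An unseen large entry can account for part of a norm. The known norm then acts only as an upper bound on the frequency of ordinary entries, and enforcing an upper bound causes bias. The hard instances have entries as large as $t$, which binned data exclude.

## 6. Theoretical Comparisons With Earlier Work

**Asymptotic theory.** Ireland and Kullback (1968) and Bickel, Ritov and Wellner (1991) establish efficiency with known margins for a fixed distribution. Newey and Smith (2004) show that empirical likelihood, a close relative of the MLE, has favorable higher-order bias. Theorems 2 and 5 show how far such fixed-distribution conclusions are from being uniform. That the MLE can put mass on empty cells is studied by Grendár and Špitalský (2017).

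**Finite samples and many constraints.** The closest work is Liu et al. (2024). They bound the MSE after finitely many scaling steps with two margins. Their bound requires $t$ of order at least $I\log t/p_*^2$, where $p_*$ is the smallest marginal probability, and the output need not match both margins.

Portier and Segers (2019) allow a growing number of constraints, with signed weights and a leverage condition. Chauvet and Goga (2022) show that calibrating on many variables can add variance.

Theorems 1 and 3 need no condition on $p_*$, leverage or a spectral gap, and they concern non-negative tables with exact margins. We know of no earlier determination of the worst-case harm done by the MLE, and no earlier exponential separation between it and another estimator that matches the margins.

**Borrowed tools.** Ridge weights are due to Bardsley and Chambers (1984). Cyclic splitting of control variates is due to Avramidis and Wilson (1993). The leave-one-out argument follows the style of Forster and Warmuth (2002). Altschuler, Weed and Rigollet (2017) round approximate tables to exact margins, by a different procedure from our Step 3. The volume argument in Appendix A comes from universal portfolios (Cover, 1991; Blum and Kalai, 1999). Doubling chains are a standard way to build ill-conditioned 0/1 systems.

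## 7. Conclusion

Fitting known margins by maximum likelihood can be much worse than ignoring them, even at very large sample sizes. For Boolean and binned data, a different table avoids this loss after polynomially many samples. For unbounded real data with known norms, no table does.

Two questions remain open. For dense Boolean data, we only locate the threshold for safety between $m^2$ and $m^3\log m$. Our upper bound for the MLE is also not proved for other projections. All results are worst-case, and we have not tuned the constants or run experiments.

## Appendix A. Upper Bounds for the MLE

Let $W$ be the set of functions $w=\beta_0+\beta^Ta$ that are non-negative on all cells and satisfy $Pw=1$. It is convex and has dimension at most $d$. It is compact, because the product of the margins belongs to $\mathcal M$ and has full support.

The Karush–Kuhn–Tucker conditions for the MLE give a function $\hat w\in W$ with

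$$
\hat w(\omega)\hat P(\omega)=P_t(\omega)\quad\text{for all }\omega. \tag{2}
$$

### A.1 A Maximal Inequality

Let $\kappa$ be a fixed $[0,1]$-valued function with $P[\kappa(w-1)]=0$ for all $w\in W$. Put

$$
F(w)=\prod_{j=1}^tw(\omega_j)^{\kappa(\omega_j)},\qquad 0^0=1.
$$

Since $w^\kappa\le1+\kappa(w-1)$, we have $\mathrm EF(w)\le1$ for every $w\in W$.

Let $w^*$ maximize $F$, and let $\theta=1/(t+1)$. The set $(1-\theta)w^*+\theta W$ has relative volume at least $\theta^d$ in $W$. On this set, $F\ge(1-\theta)^tF(w^*)\ge F(w^*)/e$. Thus $F(w^*)$ is at most $e(t+1)^d$ times the average of $F$ over $W$.

By Markov's inequality, $\log F(w^*)$ exceeds $1+d\log(t+1)+y$ with probability at most $e^{-y}$. It is also non-negative, because $1\in W$. Hence

$$
\Big\|\sup_{w\in W}P_t[\kappa\log w]\Big\|_{L^2}\le\frac{Cd\log t}t. \tag{3}
$$

### A.2 Proof of Theorem 1

By (2), $\mathrm{KL}(P_t\|\hat P)=P_t\log\hat w$. Pinsker's inequality and (3) with $\kappa=1$ give the first bound.

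For the second, let $r=g-\beta_0-\beta^Ta$ be a least squares residual under $P$. Then $Pr=0$, $P[ra]=0$ and $Pr^2=\sigma^2(g)$. We show below that $r$ can be chosen with $|r|\le B$ on all cells.

Since $\hat P\in\mathcal M$, we have $\hat Pg-Pg=\hat Pr$. Put $\psi=1-\hat w+\hat w\log\hat w\ge0$. By (2),

$$
\hat Pr-P_tr=\hat P[r\psi]-P_t[r\log\hat w],\qquad \hat P\psi=P_t\log\hat w.
$$

Therefore

$$
|\hat Pr-P_tr|\le BP_t\log\hat w+|P_t[r\log\hat w]|=2B\max_\pm P_t[\kappa_\pm\log\hat w],
$$

where $\kappa_\pm=(1\pm r/B)/2$. Both functions meet the hypothesis of (3), since $r$ is orthogonal to $1$ and $a$. As $\|P_tr\|_{L^2}=\sigma(g)/\sqrt t$, the second bound follows.

It remains to bound $r$. Keep a maximal set of regressors that are linearly independent on the support of $P$. The weighted least squares solution is a convex combination of the solutions of the non-singular square subsystems (Ben-Tal and Teboulle, 1990).

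Each subsystem has a 0/1 matrix with at most $q+1$ ones per row, and a right side in $[0,1]$. Cramer's rule and Hadamard's inequality bound every coefficient by $(q+2)^{(d+1)/2}$. This gives the general value of $B$.

If $m=2$, use instead the $d+2$ indicators of all bins. They form the incidence matrix of a bipartite graph, which is totally unimodular. Every coefficient is then at most $d+2$ in absolute value, so $|r|\le1+2(d+2)$. ∎

## Appendix B. The Lower Bound for Boolean Data

Here and in Appendix D, tables are written in counts $x=tQ$. We use three consequences of the assumptions on $\varphi$.

- The function $\varphi$ is non-increasing on $[0,1]$, and its one-sided derivatives tend to $0$ at $1$.
- Adding mass $y$ to a table increases $\Phi$ by at most $y$.
- If $s/M$ and $x/M$ lie in $[0.9,1.1]$, then

$$
s\varphi(x/s)\le C\,\frac{(s-M)^2+(x-M)^2}{M}. \tag{4}
$$

Fix a small $\varepsilon>0$ depending only on $\varphi$. The constants $C$ below do not depend on $\varepsilon$.

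**The table.** Let $m$ be large and $m^2\le t\le4^{\varepsilon m}$. Put $J=\lfloor\log_4(\varepsilon t/m)\rfloor$, so that $1\le J\le\varepsilon m$. Put $K=m-2J-2\ge m/2$. Name the rows $A_1,\dots,A_K$ and $B_j,B_j'$ for $0\le j\le J$. The support has the following cells.

- The light cell $e_v$, for $1\le v\le K$, has ones in $A_v,B_0,B_0'$. Its count is $1/2$.
- The cell $\alpha_j$ has ones in $B_j,B_{j+1},B_{j+1}'$, and $\alpha_j'$ has ones in $B_j',B_{j+1},B_{j+1}'$. Rows with index $J+1$ are omitted. Both cells have count $M_j=2^{j-J-3}t$.
- The zero cell has the remaining count, which is at least $t/4$.

These $m+1$ cells are affinely independent, so $\sigma(g)=0$ for every $g$. Call the non-light cells heavy. Their counts are at least $M_0\ge m^{3/2}/8$.

**The sample.** Let $U$ be half the number of light cells that are not sampled. Its mean is $(e^{-1/2}+o(1))K/2$, and its variance is at most $K$. So $U\ge K/4$ with probability tending to one.

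The sum of $(s-M)^2/M$ over the heavy cells has mean at most $2J+3$. It is therefore at most $50\varepsilon m$ with probability at least $0.9$. Assume both events. Then $s/M\to1$ uniformly over the heavy cells.

**A competing table.** Give count $1/2$ to each sampled light cell and $0$ to the other light cells. Give count $1/2$ to the cell whose ones are exactly the rows $A_v$ with $e_v$ unsampled. Give count $M_j+(-2)^jU$ to $\alpha_j$ and to $\alpha_j'$, and adjust the zero cell to restore the total.

This table has the correct margins. The sum of $(x-M)^2/M$ over its heavy cells is at most $C4^JK^2/t\le C\varepsilon m$. In particular, it is non-negative and $x/M\to1$ on those cells. By (4), the heavy cells contribute at most $C\varepsilon m$ to $\Phi$.

**The projection.** Let $\hat x$ be the projection, and let $\nu$ be its mass on empty cells. Row $A_v$ forces $\hat x(e_v)\le1/2$. So each sampled light cell costs at least as much in $\hat x$ as in the competing table. Comparing the two values of $\Phi$ gives

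$$
\nu\le\tfrac12+C\varepsilon m\le K/16.
$$

Put $\Delta_j=\hat x(\alpha_j)-M_j$ and $\Delta_j'=\hat x(\alpha_j')-M_j$. The rows $B_0,B_0'$ give $\Delta_0,\Delta_0'\ge U-\nu$. For $j\ge1$, row $B_j$ gives

$$
|\Delta_j+\Delta_{j-1}+\Delta_{j-1}'|\le\nu,
$$

and row $B_j'$ gives the same bound with $\Delta_j'$ in place of $\Delta_j$.

Thus $\gamma_j=\min\{(-1)^j\Delta_j,(-1)^j\Delta_j'\}$ satisfies $\gamma_j-\nu\ge2(\gamma_{j-1}-\nu)$. It follows that

$$
|\Delta_J|\ge2^J(U-2\nu)\ge2^JK/8\ge\sqrt{\varepsilon tm}/32.
$$

Dividing by $t$ proves Theorem 2 for the cell $\alpha_J$. ∎

## Appendix C. Analysis of the Safe Estimator

### C.1 Proof of Theorem 3

We may assume $t\ge d$, since otherwise the bound is trivial. Let $\Sigma=P[hh^T]$ and $T=n\Sigma+\lambda\,\mathrm{Id}$. On the support of $P$ we have $|h|^2\le|a|^2+|\mu|^2\le2q$.

**The weights are close to one.** Let $G$ be the event that $R_b\preceq2T^{-1}$ for all $b$ and that all weights lie in $[1-\delta/4,1+\delta/4]$ before any reset.

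We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norms at most $\rho$ and their sum has mean $\mathrm{Id}$, then the sum has an eigenvalue below $1/2$ with probability at most $de^{-1/(8\rho)}$.

Apply this to the matrices $T^{-1/2}h_jh_j^TT^{-1/2}$ of one block, together with $\lambda T^{-1}$ cut into small deterministic pieces. We may take $\rho=2q/\lambda$. So $R_b\preceq2T^{-1}$ fails with probability at most $de^{-\lambda/(16q)}$.

Condition on a block $b$ for which it holds, and let $j\in b$. Then $1-w_j=\sum_{l\in b+1}h_j^TR_bh_l$ is a sum of independent centered terms bounded by $2q/\lambda$. Its variance is

$$
h_j^TR_b(n\Sigma)R_bh_j\le2h_j^TR_bh_j\le4q/\lambda.
$$

Bernstein's inequality gives $\Pr(|1-w_j|>\delta/4)\le2e^{-\delta^2\lambda/(140q)}\le2t^{-4}$. Hence $\Pr(G^c)\le Ct^{-2}$. The event $G^c$ adds at most $C/t$ to the error.

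**The main term.** In the rest of the proof, $w_j$ denotes the weight before any reset. Put $\bar g=g-Pg$, and let $\hat\beta_b=R_b\sum_{j\in b}h_j\bar g(\omega_j)$ be the ridge fit on block $b$. Then

$$
\sum_jw_j\bar g(\omega_j)=\sum_bY_b,\qquad Y_b=\sum_{l\in b+1}\left(\bar g(\omega_l)-\hat\beta_b^Th_l\right).
$$

Given blocks $b-1$ and $b$, the variable $Y_b$ has mean zero and $Y_{b-1}$ is fixed. With three blocks, this covers every pair, so the $Y_b$ are uncorrelated. Thus

$$
\mathrm E\Big(\sum_bY_b\Big)^2=t\,\mathrm E\,P(\bar g-\hat\beta_1^Th)^2. \tag{5}
$$

To bound the right side, fit ridge regression on $n+1$ independent columns. Let $e_j$ be the residuals and $\ell_j$ the leverages. We have $\ell_j\le2q/(2q+\lambda)$, and the leave-one-out residual is $e_j/(1-\ell_j)$.

For every fixed $\beta$, optimality of the fit gives

$$
\mathrm E\sum_je_j^2\le(n+1)P(\bar g-\beta^Th)^2+\lambda|\beta|^2.
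$$

By exchangeability, the expectation on the right of (5) is the mean squared leave-one-out residual. It is therefore at most $(1+2q/\lambda)^2V_\lambda(g)$.

On $G$ the total weight is at least $(1-\delta/4)t$. Since $(1+2q/\lambda)/(1-\delta/4)\le1+\delta$,

$$
\|(Qg-Pg)1_G\|_{L^2}\le(1+\delta)\sqrt{V_\lambda(g)/t}. \tag{6}
$$

**The repair.** We have

$$
\sum_jw_jh_j=\sum_b(z_{b+1}-S_bR_bz_{b+1})=\lambda\sum_bR_bz_{b+1}.
$$

On $G$,

$$
\lambda|R_bz_{b+1}|^2\le z_{b+1}^TR_bz_{b+1}\le2z_{b+1}^TT^{-1}z_{b+1}.
$$

The last quantity has mean $2\,\mathrm{tr}(T^{-1}n\Sigma)\le2d$. Using $\|\cdot\|_1\le\sqrt d\,|\cdot|$, we obtain

$$
\big\|\,\|Qa-\mu\|_1\,1_G\big\|_{L^2}\le4\sqrt{2\lambda}\,d/t. \tag{7}
$$

Step 3 changes a row with probability equal to the total variation error of its marginal. These errors sum to at most $\|Qa-\mu\|_1$, which therefore bounds $|\hat P_Sg-Qg|$. Adding (6), (7) and the contribution of $G^c$ proves the theorem. ∎

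### C.2 Proof of Proposition 4

Split the non-zero bins into two groups of size $K=d/2$. In the two-row case, use one group per row. Choose a uniformly random perfect matching between the groups.

Give probability $1/(2t)$ to each of the $K$ cells formed by a matched pair, and the rest to the zero cell. The margins do not depend on the matching. Let $g$ indicate these $K$ cells. Then $\mathrm{Var}_P(g)\le K/(2t)$, which gives the bound for $P_t$.

Suppose $u$ pairs are unsampled. Given the sample, the matching between their bins is uniform. Any table in $\mathcal M$ has mass $1/(2t)$ in each non-zero bin. So its conditional expected mass on the $u$ unsampled true cells is at most $1/(2t)$ in total. Its mass on each sampled true cell is also at most $1/(2t)$.

Since $\mathrm Eu=K(1-\frac1{2t})^t\ge K/2$, the average of $Pg-\hat Pg$ is at least $(K/2-1)/(2t)$. Some matching attains this average. ∎

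## Appendix D. The Lower Bound for Histograms

Choose $\rho\in(1/2,1)$ such that the right derivative of $\varphi$ at $\rho$ is at least $-1/4$. Then fix $\varepsilon$ small in terms of $\varphi$ and $\rho$, and let $I$ be large.

**The table.** Choose an integer $L$ within $1$ of $\varepsilon\min\{I,\sqrt{k/I}\}$ such that $I-L$ is even. Note that $L\to\infty$. Put $K=(I-L)/2\ge I/3$, and split the bins $L+1,\dots,I$ into two sets $\mathcal R,\mathcal C$ of size $K$. The support has the following cells.

- The path cells are $(i,i)$ for $1\le i\le L$ and $(i+1,i)$ for $1\le i<L$. Each has count $M=k/(4L-2)$.
- Each $v\in\mathcal R\cup\mathcal C$ has an anchor cell $(v,v)$, with count $N=(k/2-K)/(2K)\ge k/(3I)$.
- Each such $v$ has a light cell with count $1/2$. It is $(v,L)$ for $v\in\mathcal R$ and $(1,v)$ for $v\in\mathcal C$.
- The cell $(0,0)$, also called an anchor, has count $t-k$.

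Viewed as a bipartite graph, the support is a forest. Hence $\sigma(g)=0$.

**A cost function for light cells.** Let $s_v$ be the sample count of light cell $v$. For $y\ge0$ define

$$
F_s(y)=s\varphi(y/s)+\tfrac12\left|y-\tfrac12\right|\quad(s\ge1),\qquad F_0(y)=y+\tfrac12\left|y-\tfrac12\right|.
$$

For $y\ge\rho s$, the slope of $F_s$ is at least $1/4$. Fix a minimizer $y^*(s)\le\rho s$, and write $y_v^*=y^*(s_v)$. Then

$$
F_s(y)-F_s(y^*(s))\ge\max\{0,(y-\rho s)/4\}. \tag{8}
$$

**The sample.** The total variation distance between $\mathrm{Bin}(t,p)$ and $\mathrm{Poisson}(tp)$ is at most $p$ (Barbour and Hall, 1984). So the light counts are jointly within $K/t$ of independent $\mathrm{Poisson}(1/2)$ variables.

By the law of large numbers, Chernoff's bound and Markov's inequality, the following hold together with probability at least $0.8$.

- The sums $\sum_{\mathcal R}s_v$ and $\sum_{\mathcal C}s_v$ are within $\varepsilon K$ of $K/2$, and $\max_v s_v\le\sqrt I$.
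- We have $|\sum_{\mathcal R}y_v^*-\sum_{\mathcal C}y_v^*|\le\varepsilon K$.
- Each anchor and path count is $1+o(1)$ times its mean, uniformly.
- The sum of $(s-M)^2/M$ over the path is at most $20L$.

Assume these events. Let $H$ be the contribution of the anchors to $\Phi$ at their true counts.

**A competing table.** Give light cell $v$ the count $y_v^*$, and its anchor the count $N-(y_v^*-\frac12)_+$. Keep $(0,0)$ at its true count. Put

$$
\xi=\min\Big\{\sum_{\mathcal R}(\tfrac12-y_v^*),\ \sum_{\mathcal C}(\tfrac12-y_v^*)\Big\},\qquad|\xi|\le K.
$$

Give the diagonal path cells count $M+\xi$, and the other path cells count $M-\xi$.

No margin is exceeded. The row and column deficits together equal

$$
\sum_v|y_v^*-\tfrac12|+\Big|\sum_{\mathcal R}y_v^*-\sum_{\mathcal C}y_v^*\Big|.
$$

Adding a product table of half this mass makes all margins exact.

Before this addition, the anchors cost at most $H+C\varepsilon K$, since the derivatives of $\varphi$ tend to $0$ at $1$. Also $K/M\to0$, so by (4) the path costs at most $C(L+LK^2/M)\le C\varepsilon K$. Therefore

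$$
\min\Phi\le H+\sum_vF_{s_v}(y_v^*)+C\varepsilon K. \tag{9}
$$

**The projection.** Let $\hat x$ be the projection, $y_v$ its light entries, and $\nu$ its mass outside the support of $P$. Let $\mathrm{out}_i$ and $\mathrm{in}_i$ be the parts of this mass in row $i$ and column $i$ of the table.

The margins of bin $v$ imply $|y_v-\frac12|\le\mathrm{in}_v+\mathrm{out}_v$. Consequently

$$
\Gamma:=\nu-\tfrac12\sum_v|y_v-\tfrac12|\ \ge\ \tfrac12\sum_{i=1}^L(\mathrm{in}_i+\mathrm{out}_i)\ \ge0. \tag{10}
$$

The margins also show that no anchor exceeds its true count, and that the anchors lose at most $2\nu$ in total. By convexity, they cost at least $H-2\varepsilon\nu$. The path has non-negative cost, and every cell outside the support is empty. So

$$
\Phi(\hat x)\ge H-2\varepsilon\nu+\sum_vF_{s_v}(y_v)+\Gamma.
$$

Put $\Delta=\sum_v(F_{s_v}(y_v)-F_{s_v}(y_v^*))\ge0$. By (9),

$$
\Delta+\Gamma\le C\varepsilon K+2\varepsilon\nu.
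$$

By (8), $\sum y_v\le4\Delta+\sum s_v$, and hence $\nu\le\Gamma+2\Delta+2K$. Combining the last two bounds gives

$$
\Delta+\Gamma\le C\varepsilon K,\qquad\nu\le3K. \tag{11}
$$

**The bias travels along the path.** By (8) and (11),

$$
\sum_{\mathcal C}y_v\le4\Delta+\rho\sum_{\mathcal C}s_v\le\rho K/2+C\varepsilon K.
$$

The margins along the path give

$$
\hat x_{1,1}-M=\frac K2-\sum_{\mathcal C}y_v-\mathrm{out}_1,\qquad
\hat x_{i+1,i+1}-\hat x_{i,i}=\mathrm{in}_i-\mathrm{out}_{i+1}.
$$

By (10) and (11), for every $1\le i\le L$,

$$
\hat x_{i,i}-M\ge(1-\rho)K/2-C\varepsilon K\ge(1-\rho)K/4.
$$

The remaining diagonal cells are anchors and lose at most $6K$ in total. Since $L\to\infty$, the diagonal count is overestimated by at least $(1-\rho)KL/8$. This is at least $c\min\{I^2,\sqrt{Ik}\}$, which proves Theorem 5. ∎

## Appendix E. The Lower Bound for General Data

Put

$$
\mu_0=\frac1{2m},\qquad \tau=C_1\sqrt{t\mu_0\log m},\qquad \alpha=\frac\varepsilon\tau,\qquad\gamma=\alpha\mu_0,
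$$

where $C_1$ is a large constant and $\varepsilon$ a small one. Let $e_i$ be the unit vectors of $\mathbb R^m$.

For $\theta\in\{0,1\}^m$, let $P_\theta$ put mass $\mu_0-\gamma\theta_i$ on $\{\pm e_i\}$ and mass $\gamma\theta_i/t^2$ on $\{\pm te_i\}$, with symmetric signs. The remaining mass, $p_0=\frac12+O(\alpha)$, lies on $0$. Every $P_\theta$ has the required moments. Draw $\theta$ uniformly.

Let $s_i$ count the observations in $\{\pm e_i\}$, and let $s_0$ count the zeros. Let $E$ be the event that no $\pm te_i$ is observed and that $|s_i-t\mu_0|\le\tau$ for all $i\ge 1$. Since $t\gamma\le\varepsilon\tau$, Bernstein's inequality gives $\Pr(E)\ge1/2$.

On $E$ we have $s_0=t/2+O(m\tau)$. Changing $\theta_i$ from $0$ to $1$, with the other coordinates fixed, changes the log likelihood by

$$
s_i\log(1-\alpha)+s_0\log\left(1+\frac{\gamma(1-t^{-2})}{p_0}\right)=(-t\gamma+O(\varepsilon))+(t\gamma+O(\varepsilon)).
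$$

Here we used $\alpha\tau=\varepsilon$, $\gamma m\tau=\varepsilon/2$ and $t\gamma\alpha\le\varepsilon^2$. For small $\varepsilon$, the posterior probability $\pi_i$ of $\theta_i=1$ therefore lies in $[1/3,2/3]$ on $E$.

The second moment constraint forces $Z_i:=\mu_0-\hat P\{\pm e_i\}\ge0$. For $b\in\{0,1\}$, let $g_b$ indicate the points $\pm e_i$ with $\theta_i=b$. The absolute errors of these two statistics are

$$
\mathcal E_0=\sum_{\theta_i=0}Z_i,\qquad \mathcal E_1=\Big|\sum_{\theta_i=1}(\gamma-Z_i)\Big|.
$$

On $E$, the posterior mean of $2\mathcal E_0+\mathcal E_1$ is at least

$$
\sum_i\big[2(1-\pi_i)Z_i+\pi_i(\gamma-Z_i)\big]\ge m\gamma/3.
$$

Hence, for some $\theta$ and $b$, the mean absolute error is at least $m\gamma/18=\alpha/36$. This is at least $c\sqrt{m/(t\log m)}$, which proves Theorem 6. ∎
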